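# The Cost of Dropping the Twist

Claude

*Autonomous unpublished manuscript*

### Steerable and Plain Correlations on Compact Homogeneous Spaces

**Abstract.** Written in terms of a section $s:G/H\to G$, a layer of a steerable G-CNN is a cross-correlation with an extra position-dependent matrix, the *twist*. For semidirect products the twist can be made to vanish. We ask how much is lost by leaving it out on other spaces, if any measurable section may be chosen and the kernel may be refitted freely.

We treat compact connected Lie groups $G$. The section is fixed, and we measure the squared relative Hilbert–Schmidt error for the layer that averages a field of type $\rho$ over balls of radius $r\to0$. The error can be zero exactly when $\rho$ is trivial on $L\cap H$ for some closed transitive subgroup $L$. Otherwise, for faithful $\rho$, its best possible order is $r$, $r^2\log(1/r)$ or $r^2$. Which one occurs depends only on the bundle $G\to G/H$ over the 2-skeleton.

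When $\rho(H)$ is a circle and $G/H$ is orientable, we find the optimal coefficient of $r^2\log(1/r)$. It is an explicit multiple of the least area of a cycle dual to the Chern class. For spin $m$ on the unit sphere the optimal error is asymptotic to $\frac m4r^2\log(1/r)$, and the Euler-angle section is worse by a factor of $m$.

## 1 Introduction

A convolution layer applies one filter at every position. Steerable G-CNNs extend this idea to vector and tensor fields on a homogeneous space $X=G/H$. Cohen, Geiger and Weiler (2018, 2019) store a field of type $\rho$ as a function on $X$ by choosing coset representatives $s(x)$. Their equivariant layers then take the form

$$[\Phi f](x)=\int_X\overleftarrow\kappa(s(x)^{-1}y)\;\rho\big(\mathrm h(y,s(x)^{-1})\big)\,f(y)\,dy,\qquad \mathrm h(y,g)=s(gy)^{-1}g\,s(y).\tag{1}$$

Without the middle factor, the twist, this would be a *plain* correlation, which treats the components of $f$ as ordinary channels. Those authors observe that the twist drops out for semidirect products, and that the layer itself does not depend on $s$.

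The size of the twist, however, does depend on $s$. This suggests an optimization problem: which section brings a steerable layer closest to a plain correlation, and how close does it get? One such choice is made whenever the east and north components of a wind field are passed to a network as two scalar channels.

The qualitative side has received some attention. Weiler et al. (2021) show that convolutions built on a fixed frame field are equivariant under the isometries preserving it. McEwen (2026) expresses the rotation phase of spin fields through the twist, and shows that on the sphere one cannot combine directional kernels, output of fixed spin and equivariance. For discrete groups the twist is a form of the *carry*. Diaconis, Shao and Soundararajan (2014) prove that a normal subgroup of finite index has a complement if more than $7/9$ of the products of coset representatives are free of carries.

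The closest quantitative work concerns how far a frame is from being parallel. On graphs this is the frustration of Bandeira, Singer and Spielman (2013). Logarithmic vortex energies are known for planar nonlocal models (Solci, 2024), for tangent fields on surfaces (Ignat and Jerrard, 2021) and for line bundles (Canevari, Dipasquale and Orlandi, 2023). Chern classes also obstruct $W^{1,2}$ frames in solid state physics (Monaco et al., 2018).

These results do not settle our problem, because a refitted kernel absorbs whatever part of the twist is the same at all positions. On $S^3$, for example, no tangent frame is parallel, yet the error can be zero. We therefore need to bound a *variance* from below, for sections that are only measurable.

### 1.1 Outline and Main Results

Throughout, $G$ is a compact connected Lie group, $H$ is a closed subgroup, and $n=\dim X\ge1$. The input type is a representation $\rho:H\to O(V)$ of dimension $d$. Sections are Borel maps and do not depend on $r$.

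Section 2 defines the error $\mathcal E_s(r)$. Up to a factor $1+O(r)$, the number $\mathcal E_s(r)/d$ is the squared relative distance from the averaging layer of radius $r$ to the nearest plain correlation.

**Theorem 1.** *The following are equivalent.*

1. *$\mathcal E_s(r)=0$ for some section $s$ and some $r>0$.*
2. *Some closed subgroup $L$ satisfies $LH=G$ and $L\cap H\subseteq\ker\rho$.*
3. *For some section, the twist in (1) is identically $I$.*

Let $P=G/\ker\rho$, a principal $\rho(H)$-bundle over $X$, and triangulate $X$ smoothly. The *obstruction degree* $k$ and the rate $\nu_k$ are defined as follows.

| $P$ has a continuous section over | $k$ | $\nu_k(r)$ |
|---|---|---|
| the 0-skeleton but not the 1-skeleton | 1 | $r$ |
| the 1-skeleton but not the 2-skeleton | 2 | $r^2\log(1/r)$ |
| the 2-skeleton | 3 | $r^2$ |

**Theorem 2.** *As $r\to0$:*

*(a) Some section has $\mathcal E_s(r)=O(\nu_k(r))$.*

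*(b) If $k\le2$, there is $c>0$ such that every section has $\liminf\mathcal E_s(r)/\nu_k(r)\ge c$.*

*(c) Suppose that $P$ is nontrivial, or that $\rho$ is faithful and no closed subgroup of $G$ acts simply transitively on $X$. Then every section has $\liminf\mathcal E_s(r)/r^2>0$.*

*(d) Suppose that $\rho$ is faithful and no closed transitive subgroup has an $n$-dimensional ideal in its Lie algebra. Then $\liminf\mathcal E_s(r)/r^2$ has a positive lower bound independent of $s$.*

For faithful $\rho$ the best order is therefore always one of $r$, $r^2\log(1/r)$, $r^2$ and $0$.

Now let $\rho(H)$ be a circle, of length $\ell$ in the Frobenius metric. An isomorphism $\iota:\rho(H)\to U(1)$ defines a Hermitian line bundle $\mathcal L=G\times_{\iota\rho}\mathbb C$. For oriented $X$, let $\mathcal A$ be the least mass of an integral $(n-2)$-cycle Poincaré dual to $c_1(\mathcal L)$. For $n=2$ this is $|\deg\mathcal L|$.

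**Theorem 3.** *If $\rho(H)$ is a circle, $X$ is orientable and $n\ge2$, then*

$$\inf_s\ \liminf_{r\to0}\frac{\mathcal E_s(r)}{r^2\log(1/r)}=\frac{\ell^2\,\mathcal A}{2\pi(n+2)\operatorname{vol}X},$$

*and the same holds with $\limsup$.*

Section 3 contains the main estimate, which limits what refitting the kernel can gain. Section 4 combines it with topology to prove Theorem 2(a,b) and Theorem 3. Section 5 proves Theorem 1 and Theorem 2(c,d). Section 6 works out spheres and other examples.

## 2 Mathematical Background

### 2.1 Sections and frames

Fix a bi-invariant metric on $G$. Give $X$ the quotient metric under $p:G\to X$, and write $\mathfrak g=\mathfrak h\oplus\mathfrak m$ orthogonally. The map $Z\mapsto e^ZH$ on $\mathfrak m$ is the Riemannian exponential, and $r$ always lies below its injectivity radius.

We write $\mathbb E_g$ and $\mathbb E_x$ for invariant averages over $G$ and $X$, and $\mathbb E_Z$ for the Lebesgue average over $B_r=\{Z\in\mathfrak m:|Z|<r\}$. In an orthonormal basis, $Z=\sum z_iZ_i$ and

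$$\mathbb E_Z\,z_iz_j=\sigma^2\delta_{ij},\qquad\sigma^2=\frac{r^2}{n+2}.$$

Matrices carry the Frobenius norm $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm for the invariant probability measure. Constants $c,C>0$ are independent of $r$, and of the section unless a subscript says otherwise.

Put $Q=\rho(H)$. A function $f$ on $G$ is a *Mackey function* if $f(gh)=\rho(h)^{-1}f(g)$ for $h\in H$. A *frame* is a Borel Mackey function $U:G\to Q$. Frames correspond to Borel sections of $P$, and continuous frames to continuous sections. A section $s$ determines the frame

$$U(g)=\rho(\mathrm h(g))^{-1},\qquad\mathrm h(g)=s(gH)^{-1}g.$$

Every frame arises in this way. Indeed, take any section $s_0$ and a Borel right inverse $\varsigma$ of $\rho:H\to Q$, and set $s(x)=s_0(x)\,\varsigma(U(s_0(x)))$.

We write $\Pi$ for the nearest-point projection onto $Q\subset\operatorname{End}V$. It is smooth near $Q$ and commutes with left multiplication by $Q$.

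### 2.2 Twisted and plain correlations

In terms of the bi-equivariant kernel $\kappa$ on $G$, with $\overleftarrow\kappa=\kappa\circ s$, the layer (1) has integral kernel $\kappa(s(x)^{-1}s(y))$. Suppose $\kappa$ is bounded and vanishes outside $\exp(B_r)H$. At $y=s(x)e^ZH$ the integral kernel equals $\kappa(e^Z)T(x,Z)$, where

$$T(x,Z)=U(s(x))^{-1}\,U(s(x)e^Z).$$

The first factor is $I$, and is kept for Section 6.3. By the Mackey condition,

$$T(gH,Z)=U(g)^{-1}\,U\big(g\,e^{\operatorname{Ad}(\mathrm h(g))^{-1}Z}\big).\tag{2}$$

A plain correlation $\Psi$ has integral kernel $\psi(s(x)^{-1}y)$, where $\psi$ is any square-integrable matrix function. No equivariance constraint is imposed on it. In Hilbert–Schmidt norm the best choice is $\psi(e^ZH)=\kappa(e^Z)M(Z)$, where $M(Z)=\mathbb E_xT(x,Z)$. So

$$\min_\Psi\|\Phi-\Psi\|_{HS}^2=\int_{B_r}\mathbb E_x\big|\kappa(e^Z)\,(T(x,Z)-M(Z))\big|^2\,j(Z)\,dZ,$$

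with $j$ a smooth positive Jacobian. We therefore define

$$\boxed{\ \mathcal E_s(r)=\mathbb E_Z\,\mathbb E_x\,|T(x,Z)-M(Z)|^2\ }$$

The *averaging layer* has $\kappa(e^Zh)=\rho(h)$ for $Z\in B_r$. For this layer,

$$\min_\Psi\frac{\|\Phi-\Psi\|_{HS}^2}{\|\Phi\|_{HS}^2}=(1+O(r))\,\frac{\mathcal E_s(r)}d.$$

The same holds within a factor $K^2$ for any layer, of any output type, with $|v|\le|\kappa(e^Z)v|\le K|v|$ on $B_r$.

Replacing $M$ by $I$ can only increase the error. By (2) and the $\operatorname{Ad}H$-invariance of $B_r$,

$$\mathcal E_s(r)\le\mathcal D(r):=\mathbb E_Z\mathbb E_g|U(ge^Z)-U(g)|^2.\tag{3}$$

### 2.3 Frequencies

Let $R_Zf(g)=f(ge^Z)$, with generator $\partial_Z$. Let $\nabla f(g)$ be the linear map $Z\mapsto\partial_Zf(g)$ on $\mathfrak m$. For Mackey functions this is the covariant derivative of the canonical connection.

The Laplacian $\Delta\ge0$ of $G$ commutes with translations. Hence $U=\sum_\lambda U_\lambda$ splits into eigenfunctions that are again Mackey functions, and $R_Z$ preserves each eigenspace. On the $\lambda$-eigenspace, $\partial_Z$ is skew-adjoint with norm at most $|Z|\sqrt\lambda$. Derivatives along $\mathfrak h$ are fixed by the Mackey condition, so

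$$(\lambda-C)\|U_\lambda\|^2\le\|\nabla U_\lambda\|^2\le\lambda\|U_\lambda\|^2.\tag{4}$$

We measure the roughness of $U$ at scale $r$ by

$$\Theta(r)=\sum_\lambda\min(1,r^2\lambda)\,\|U_\lambda\|^2.$$

Then $\mathcal D\le4\Theta$, and $\Theta(r)\to0$ by dominated convergence.

We also use two standard facts about the heat kernel on $G$. The kernel of $e^{-t^2\Delta}$ has mean distance at most $Ct$ from the identity. The smoothed frame $U^t=e^{-t^2\Delta}U$, which is a Mackey function, satisfies $\sup|\nabla U^t|\le C/t$.

## 3 Refitting the Kernel

We now show that $\mathcal E_s$ controls $\Theta$ up to a term of order $r^2$. The linear part of $Z\mapsto T(x,Z)$ will control the low frequencies of $U$, and its constant part the high frequencies.

### 3.1 Low frequencies

Define the discrete gradient $\nabla_r$ by its components $\partial_i^r=\sigma^{-2}\,\mathbb E_Z[z_iR_Z]$. These are skew-adjoint. On the $\lambda$-eigenspace, Taylor's formula gives the operator bounds

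$$\|\partial^r_i\|\le C\sqrt\lambda,\qquad\|\partial_i^r-\partial_{Z_i}\|\le Cr\lambda.\tag{5}$$

Let $J(g)$ be the isometry $A\mapsto U(g)^{-1}A\circ\operatorname{Ad}(\mathrm h(g))^{-1}$ of $\operatorname{Hom}(\mathfrak m,\operatorname{End}V)$. By (2), the orthogonal projection of $T(gH,\cdot)$ onto linear functions is $\Gamma_r(g)=J(g)\nabla_rU(g)$. Bessel's inequality gives

$$\mathcal E_s(r)\ge\sigma^2\|\Gamma_r-\mathbb E\Gamma_r\|^2=\sigma^2\big(\|\nabla_rU\|^2-|\mathbb E\Gamma_r|^2\big).\tag{6}$$

**Lemma 4.** *Let $F_\eta(r)=\sum_{r^2\lambda\le\eta^2}\lambda\|U_\lambda\|^2$. For small $\eta>0$,*

$$\mathcal E_s(r)\ge(1-C\eta)\,\sigma^2F_\eta(r)-C_{s,\eta}\,r^2.$$

*Proof.* The map $J$ is bounded, measurable and independent of $r$. Choose a smooth $J'$ with $\|J-J'\|\le\eta$. In $\mathbb E[J'\nabla_rU]$ we may move each $\partial_i^r$ onto $J'$, where it is bounded by a multiple of the Lipschitz constant of $J'$. Thus

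$$|\mathbb E\Gamma_r|\le\eta\|\nabla_rU\|+C_{s,\eta}.$$

By (6), $\mathcal E_s(r)\ge\sigma^2\big((1-2\eta^2)\|\nabla_rU\|^2-2C_{s,\eta}^2\big)$.

The functions $\nabla_rU_\lambda$ are mutually orthogonal. By (4) and (5),

$$\|\nabla_rU_\lambda\|^2\ge(\lambda-C-Cr\lambda^{3/2})\|U_\lambda\|^2.$$

Summing over $r^2\lambda\le\eta^2$ finishes the proof. ∎

### 3.2 High frequencies

Let $\mathsf A=\mathbb E_ZR_Z$, a self-adjoint operator.

**Lemma 5.** *For fixed $\eta>0$ and small $r$,*

$$\sum_{r^2\lambda>\eta^2}\|U_\lambda\|^2\le C_\eta\big(\mathcal E_s(r)+\Theta(r)^2\big).$$

*Proof.* We bound $\|(1-\mathsf A)U\|$ from both sides.

By (2), $U(g)^{\top}\mathsf AU(g)=\mathbb E_ZT(gH,Z)$. By Jensen's inequality, this function of $g$ has variance at most $\mathcal E_s(r)$. Its mean $\bar M$ is a symmetric matrix, because $\mathsf A$ is self-adjoint. Consequently

$$2(I-\bar M)=\mathbb E_Z\mathbb E_g\,(R_ZU-U)^\top(R_ZU-U).$$

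This matrix is positive semidefinite with trace $\mathcal D$, so $|I-\bar M|\le\mathcal D/2\le2\Theta$. Hence

$$\|(1-\mathsf A)U\|^2\le\mathcal E_s(r)+4\Theta(r)^2.\tag{7}$$

Next let $f$ be a Mackey eigenfunction with eigenvalue $\lambda$ and $\|f\|=1$. Set $\mu(g)=\|f(\cdot\,g)-f\|$ and

$$D=\mathbb E_Z\,\mu(e^Z)^2=2\langle(1-\mathsf A)f,f\rangle.$$

The function $\mu$ is subadditive, and $\mu(e^Y)\le C|Y|$ for $Y\in\mathfrak h$. Using the coordinates $e^Ze^Y$, the mean of $\mu$ over the ball $B(e,r/2)\subset G$ is at most $C(\sqrt D+r)$.

For $g\in B(e,r/4)$, average the inequality $\mu(g)\le\mu(u)+\mu(u^{-1}g)$ over $u\in B(e,r/4)$. This gives $\mu(g)\le C(\sqrt D+r)$. Subdividing geodesics, we get for all $g\in G$

$$\mu(g)\le C\big(1+\operatorname{dist}(e,g)/r\big)(\sqrt D+r).$$

Integrating against the heat kernel yields $1-e^{-r^2\lambda}\le C(\sqrt D+r)$.

So if $r^2\lambda>\eta^2$ and $r$ is small, then $\|(1-\mathsf A)f\|\ge D/2\ge c_\eta$. Apply this to each such $U_\lambda$ and use (7). ∎

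### 3.3 The comparison

Fix a small $\eta$ independent of $s$. The two lemmas give $\Theta\le C\mathcal E_s+C\Theta^2+C_sr^2$. Since $\Theta(r)\to0$, the quadratic term can be absorbed. For every section and all sufficiently small $r$,

$$\boxed{\ c\,\Theta(r)-C_sr^2\ \le\ \mathcal E_s(r)\ \le\ 4\,\Theta(r)\ }\tag{8}$$

## 4 The Twist: Topological Obstructions

### 4.1 Lower bounds

Let $k\le2$, and write $X^k$ for the $k$-skeleton. We look at the set where the smoothed frame is far from $Q$, an idea used for degree estimates by Bourgain, Brezis and Mironescu (2005). The function $b(gH)=\operatorname{dist}(U^t(g),Q)$ is well defined and $C/t$-Lipschitz on $X$. Choose $a>0$ such that $\Pi$ is smooth within distance $2a$ of $Q$.

Every translate $gX^k$ contains a point where $b\ge a$. Otherwise $\Pi U^t$ would be a continuous frame over $gX^k$, and translating it would give one over $X^k$. For $t\le1$ it follows that $b\ge a/2$ on a part of $gX^k$ of $k$-dimensional volume at least $ct^k$. Averaging over $g\in G$,

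$$\|U^t-U\|^2\ge\mathbb E_x\,b(x)^2\ge c\,t^k.\tag{9}$$

If $k=1$, this gives $\Theta(r)\ge\|U^r-U\|^2\ge cr$.

If $k=2$, we add up the scales. Since

$$\int_r^1(1-e^{-t^2\lambda})^2\,\frac{dt}{t^3}\le\int_r^\infty\min(1,t^4\lambda^2)\,\frac{dt}{t^3}\le\min(\lambda,r^{-2}),$$

every frame satisfies

$$\int_r^1\|U^t-U\|^2\,\frac{dt}{t^3}\le\frac{\Theta(r)}{r^2}.\tag{10}$$

With (9), this gives $\Theta(r)\ge cr^2\log(1/r)$.

In both cases the term $C_sr^2$ in (8) is negligible. This proves Theorem 2(b).

### 4.2 Upper bounds

Suppose $U$ is locally Lipschitz away from a closed set $S\subset X$, and let $\delta$ be the distance to $S$. When $\delta(gH)>2r$, we integrate $\partial_ZU$ along $t\mapsto ge^{tZ}$, a path on which $\delta>r$. Invariance of Haar measure and (3) then give

$$\mathcal E_s(r)\le\sigma^2\,\mathbb E\big[|\nabla U|^2\,1_{\delta>r}\big]+4d\;\mathbb E\,1_{\delta\le2r}.\tag{11}$$

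There is a continuous frame over $X^{k-1}$. By smooth approximation followed by $\Pi$, we may take it to be smooth near $X^{k-1}$. If $X^{k-1}=X$, this already gives $\mathcal E_s(r)=O(r^2)$.

Otherwise we extend it by the usual dual-skeleton retraction (see Hang and Lin, 2003). In the barycentric subdivision, let $S$ be the subcomplex spanned by the barycentres of simplices of dimension at least $k$. It has codimension $k$, so $\mathbb E\,1_{\delta\le t}\le Ct^k$.

Write a point of a top-dimensional simplex as $x=\sum t_iv_i$, where $v_i$ is the barycentre of an $i$-simplex. Off $S$ we have $\tau=\sum_{i<k}t_i\ge c\,\delta(x)$. So the retraction $x\mapsto\hat x=\tau^{-1}\sum_{i<k}t_iv_i\in X^{k-1}$ has derivative at most $C/\delta$.

Define the frame at $x$ by parallel transport along the segment from $\hat x$ to $x$. On each simplex this transport depends smoothly on the endpoints, and the definitions agree on common faces. Therefore $|\nabla U|\le C/\delta$ off $S$. Extend $U$ over $S$ as any Borel frame. Now (11) gives $\mathcal E_s(r)=O(\nu_k(r))$, which proves Theorem 2(a).

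### 4.3 The optimal constant

We prove Theorem 3 using two results about a closed connected oriented Riemannian manifold $X$ of dimension $n\ge3$.

**Energy bound** (Canevari, Dipasquale and Orlandi, 2023, Theorem C(i)). Fix a smooth metric connection on $\mathcal L$. For $W^{1,2}$ sections $w_t$, along any sequence $t\to0$,

$$\liminf\frac1{\log(1/t)}\int_X\Big(\tfrac12|\nabla w_t|^2+\frac{(1-|w_t|^2)^2}{4t^2}\Big)d\mathrm{vol}\ \ge\ \pi\mathcal A.\tag{12}$$

**Smooth approximation** (Almgren, Browder, Caldini and De Lellis, 2024, Theorem 1.1). If a nonzero integral homology class has a smooth embedded representative, it has such representatives with volume arbitrarily close to its least mass. This applies to the dual of $c_1(\mathcal L)$, which is represented by the zero set of a generic section.

Both conclusions also hold for $\mathcal L$ when $n=2$. For the first, pull back to $X\times S^1$, where integrating the length form of $S^1$ bounds the least mass below by $2\pi|\deg\mathcal L|$. For the second, take $|\deg\mathcal L|$ distinct points.

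*Upper bound.* Choose a smooth representative $S$ of volume at most $\mathcal A+\eta$, empty if $c_1(\mathcal L)=0$. The Pontryagin–Thom construction gives a line bundle with a section $\zeta$ vanishing transversally exactly on $S$. This bundle has Chern class $c_1(\mathcal L)$, so we may identify it with $\mathcal L$.

Extend $(\nabla\zeta\,\nabla\zeta^\top)^{-1/2}$ from $S$ to a smooth positive definite real endomorphism of $\mathcal L$, and apply it to $\zeta$. The derivative of the new $\zeta$ is an isometry on each normal plane of $S$. Hence $w=\zeta/|\zeta|$ satisfies $|\nabla w|\le1/\delta+O(1)$, and

$$\int_{\delta>r}|\nabla w|^2\,d\mathrm{vol}\le2\pi(\mathcal A+\eta)\log(1/r)+O(1).$$

The frame $U=\iota^{-1}(w)$ has $|\nabla U|=\frac\ell{2\pi}|\nabla w|$. Substituting in (11) and letting $\eta\to0$ gives the upper bound, for the $\limsup$.

*Lower bound.* Fix a section and a small $\eta$. We need only consider a sequence $r\to0$ along which $\mathcal E_s(r)=O(r^2\log(1/r))$. Implied constants may now depend on $s$, $\eta$ and this sequence. By (8) and (10), for each such $r$ there is

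$$t\in[r^{1-\eta},r^{1-2\eta}]\quad\text{with}\quad\|U^t-U\|^2=O(t^2).$$

Shrink $a$ so that the derivative of $\Pi$ has operator norm at most $1+\eta$ within distance $2a$ of $Q$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,a]$ and to $0$ beyond $2a$. With $b$ as in Section 4.1, define a section of $\mathcal L$ by

$$w_t=\chi(b)\,\iota(\Pi U^t).$$

The set $\{b>a\}$ has volume $O(t^2)$, and there $|\nabla w_t|=O(1/t)$. It contributes $O(1)$ to the integral in (12). Elsewhere $|w_t|=1$ and $|\nabla w_t|\le(1+\eta)\frac{2\pi}\ell|\nabla U^t|$. So (12) implies

$$\liminf\frac{\|\nabla U^t\|^2}{\log(1/r)}\ge\frac{1-2\eta}{(1+\eta)^2}\cdot\frac{\ell^2\mathcal A}{2\pi\operatorname{vol}X}.$$

For $r^2\lambda>\eta^2$ we have $\lambda e^{-2t^2\lambda}\le r^{-2}\exp(-\eta^2r^{-2\eta})\to0$. Thus $\|\nabla U^t\|^2\le F_\eta(r)+o(1)$. Applying Lemma 4 and letting $\eta\to0$ completes the proof of Theorem 3. ∎

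## 5 The Twist: Algebraic Obstructions

At order $r^2$, the lower bound in (8) gives no information. Here refitting can cancel the whole error, and the subgroups of $G$ come into play.

### 5.1 The coefficient of $r^2$

Suppose $\liminf\mathcal E_s(r)/r^2<\infty$. Lemma 4 shows that $\sum\lambda\|U_\lambda\|^2<\infty$, that is, $U\in W^{1,2}$. By (5) and dominated convergence, $\nabla_rU\to\nabla U$ in $L^2$. Put $\Gamma=J\nabla U$, which like $\Gamma_r$ is a function on $X$. Then (6) gives

$$\liminf_{r\to0}\frac{\mathcal E_s(r)}{r^2}\ge\frac{\|\Gamma-\mathbb E\Gamma\|^2}{n+2}.\tag{13}$$

If the left side is zero, then $\Gamma$ is constant, so $\nabla U$ is bounded. Hence $U$ agrees almost everywhere with a Lipschitz frame, and **$P$ is trivial**. This proves the first case of Theorem 2(c).

Whenever the left side of (13) vanishes, we change $s$ on a null set so that $U$ is continuous.

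### 5.2 Exact removal

We prove Theorem 1. Given statement 2, choose $s$ with values in $L$. Then $\mathrm h(y,s(x)^{-1})\in L\cap H$, which gives statement 3. Statement 3 makes the averaging layer a plain correlation, which gives statement 1.

Assume statement 1. Then $\mathcal E_s$ also vanishes at all smaller radii, so we may take $U$ continuous. The functions $U(s(x)\,\cdot\,)$ on $\exp(B_r)H$ coincide for almost all $x$. Let $W$ be the closed set of all $g\in G$ for which $U(g\,\cdot\,)$ equals this common function on $\exp(B_r)H$. Its image $p(W)$ is closed and has full measure, so $p(W)=X$.

Let $L=\{g:U(g\,\cdot\,)=U\}$, a closed subgroup with Lie algebra $\mathfrak l$. Then $LW=W$. Evaluating at the identity shows $L\cap H\subseteq\ker\rho$. It remains to show that $L$ is transitive.

*Local infinitesimal symmetries are global.* Let $\mathfrak l(x,t)$ be the space of $\xi\in\mathfrak g$ whose right-invariant vector field annihilates $U$, as a distribution, over the ball $B(x,t)$. For $g,g'\in W$ and $t\le r$, the map $\operatorname{Ad}(g'g^{-1})$ carries $\mathfrak l(gH,t)$ onto $\mathfrak l(g'H,t)$. So $\dim\mathfrak l(x,t)$ is independent of $x$. Being monotone in $t$, it is constant on some interval $(0,2t_0]$ with $2t_0\le r$.

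If $\operatorname{dist}(x,x')<t_0$, then $\mathfrak l(x,t_0)=\mathfrak l(x,2t_0)\subseteq\mathfrak l(x',t_0)$, and the dimensions force equality. Since $X$ is connected, $\mathfrak l(x,t_0)=\mathfrak l$ for every $x$.

*The orbits of $L$ are open in $W$.* If not, there are $g\in W$ and nonzero $\xi_j\to0$, orthogonal to $\mathfrak l$, with $e^{\xi_j}g\in W$. Then $U(e^{\xi_j}u)=U(u)$ for $u$ over $B(gH,r)$. Iterate this identity and pass to a limit point $\xi$ of $\xi_j/|\xi_j|$. We obtain $U(e^{t\xi}u)=U(u)$ for $0\le t<r/2$ and $u$ over $B(gH,r/2)$. So the unit vector $\xi\perp\mathfrak l$ lies in $\mathfrak l(gH,t_0)=\mathfrak l$, a contradiction.

By compactness, $W$ consists of finitely many $L$-orbits, and so does $X=p(W)$. These orbits are closed and $X$ is connected, so there is only one. ∎

### 5.3 Faithful representations

Let $\rho$ be faithful and $U\in W^{1,2}$. Then $s(gH)=g\,\rho^{-1}(U(g))$ is of class $W^{1,2}$, and so are the orthonormal vector fields $e_i(x)=s(x)\cdot Z_i$. Differentiating, the form $\omega=s^{-1}ds$ satisfies

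$$\omega(e_i)=Z_i+\rho_*^{-1}(\Gamma Z_i).$$

We split this into its mean and its fluctuation:

$$\omega(e_i)=\phi Z_i+\gamma(e_i),\qquad\phi Z=Z+\rho_*^{-1}(\mathbb E\Gamma\,Z).\tag{14}$$

The form $\gamma$ takes values in $\mathfrak h$, with $\mathbb E\,\gamma(e_i)=0$ and $\|\gamma\|\le C\|\Gamma-\mathbb E\Gamma\|$. From here on, $\mathfrak l$ denotes $\phi(\mathfrak m)$, a linear complement to $\mathfrak h$.

Suppose $\liminf\mathcal E_s(r)/r^2=0$. Then $s$ is continuous and $\gamma=0$. Now (14) expresses $ds$ as a smooth function of $s$, so $s$ is smooth. Its image is a compact connected integral manifold of the left-invariant distribution defined by $\mathfrak l$.

Left translates of $s(X)$ pass through every point of $G$. The distribution is therefore integrable, and $\mathfrak l$ is a subalgebra. Hence $s(X)$ is a coset $g_0L$ of a compact subgroup $L$. Since $s$ is a section, $L$ acts simply transitively on $X$. This completes the proof of Theorem 2(c).

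### 5.4 A uniform gap

To prove Theorem 2(d), we show that $\mathfrak l$ is almost a subalgebra when $\gamma$ is small. The map $\phi$ may be arbitrarily large, so the constants must not depend on it.

Let $q:\mathfrak g\to\mathfrak h$ be the projection along $\mathfrak l$, so that $\gamma=q\omega$. The Maurer–Cartan equation holds weakly for bounded $W^{1,2}$ maps. It gives $d\gamma\in L^1$ and $d\gamma(e_i,e_j)=-q[\omega(e_i),\omega(e_j)]$. On averaging, the terms linear in $\gamma$ vanish:

$$\mathbb E\,d\gamma(e_i,e_j)=-q[\phi Z_i,\phi Z_j]-\mathbb E\,[\gamma(e_i),\gamma(e_j)].$$

We can also integrate by parts, approximating the $e_i$ boundedly and in $W^{1,2}$ by smooth fields:

$$\mathbb E\,d\gamma(e_i,e_j)=-\mathbb E\,\gamma\big((\operatorname{div}e_i)e_j-(\operatorname{div}e_j)e_i+[e_i,e_j]\big).$$

The Levi-Civita derivative of $e_j$ along $e_i$ is $s(x)\cdot\big([\omega(e_i)_{\mathfrak h},Z_j]+\frac12[Z_i,Z_j]_{\mathfrak m}\big)$. So, in the frame $(e_l)$, each component of the vector inside $\gamma$ is a constant plus a term bounded by $C|\gamma|$. The constants contribute nothing, since $\mathbb E\,\gamma(e_l)=0$. Comparing the two displays,

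$$|q[\phi Z,\phi Z']|\le C\|\gamma\|^2\,|Z|\,|Z'|.\tag{15}$$

Let $\pi_{\mathfrak l}$ be the orthogonal projection onto $\mathfrak l$. Since $|\phi Z'|\ge|Z'|$ and $\operatorname{ad}$ is skew, (15) implies that $[\operatorname{ad}\phi Z,\pi_{\mathfrak l}]$ has norm at most $C\|\gamma\|^2|Z|$.

Given $x\in X$, lift a minimizing geodesic from $H$ to $x$ to a curve $g(t)$ that starts at $e$ and is tangent to the distribution $\mathfrak l$. Then $g^{-1}\dot g=\phi Z(t)$ with $|Z(t)|=1$. So $\operatorname{Ad}(g)\pi_{\mathfrak l}\operatorname{Ad}(g)^{-1}$ moves at speed at most $C\|\gamma\|^2$. Hence every coset $x$ contains an element that moves $\mathfrak l$ by at most $C\|\gamma\|^2$ in the Grassmannian.

If there is no uniform lower bound, (13) provides sections with $\|\gamma\|\to0$. Along a subsequence, their spaces $\mathfrak l$ converge to an $n$-dimensional space $\mathfrak l_\infty$. By (15), it is a subalgebra. By the previous paragraph and compactness, its normalizer in $G$ meets every coset of $H$. This normalizer is a closed transitive subgroup whose Lie algebra has $\mathfrak l_\infty$ as an ideal, contrary to the hypothesis. ∎

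## 6 Examples

### 6.1 Spin fields on the sphere

Take $G=SO(3)$, $H=SO(2)$ and the unit sphere. Let $\rho$ be a direct sum of plane rotations with frequencies $m_1,\dots,m_N\ge1$, and let $m_0$ be their greatest common divisor. Then $\ell^2=8\pi^2\sum m_i^2/m_0^2$ and $\mathcal A=2m_0$. By Theorem 3, the optimum is

$$\mathcal E_s(r)\sim\frac{\sum m_i^2}{2m_0}\;r^2\log(1/r).$$

The construction of Section 4.3 attains it. The resulting section has $2m_0$ singular points, and around each of them the tangent frame turns through $2\pi/m_0$.

Cohen, Geiger and Weiler (2018) use the Euler-angle section $s(\alpha,\beta)=Z(\alpha)Y(\beta)$, for which $|\nabla U|^2=2\cot^2\beta\,\sum m_i^2$. At distance $\delta$ from the poles, the second derivatives of $U$ are $O(\delta^{-2})$ and $|T-I|\le C\min(1,r/\delta)$. So $|M-I|=O(r)$, and Taylor's formula gives

$$\mathcal E_s(r)=\mathcal D(r)+O(r^2)=\frac{\sum m_i^2}2\;r^2\log(1/r)+O(r^2).$$

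To leading order this section is therefore optimal for wind (spin 1). For polarization (spin 2) its squared error is twice the optimum.

### 6.2 Other spaces

Since $P$ is connected, $k=1$ exactly when $\rho(H)$ is disconnected. The best order is thus $r$ for tangent fields on $\mathbb{RP}^2$. The same holds for every nontrivial field type on a space $SO(3)/H$ of crystal orientations, with $H$ finite.

For tangent fields on $S^n=SO(n+1)/SO(n)$ with $n\ge3$, the 2-skeleton misses a point, so $k=3$. On $S^3$ the unit quaternions act simply transitively, and the twist can be removed although $SO(3)$ is only one factor of a curved group.

For $n\ge4$ we use the list of compact connected groups acting transitively and effectively on spheres (Besse, 1987, 7.13). Each has a simple factor of dimension greater than $n$, and its other factors have total dimension at most $3$. So Theorem 2(d) applies. The best order is $r^2$, with a lower constant independent of the section. This includes $S^7$, even though it has a smooth global section.

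### 6.3 Frames that mix channels

One may also write a field in an orthonormal frame that does not come from a section. This means enlarging $Q$ to $O(V)$, and choosing $U$ and $s$ separately. The averaging layer then still has kernel $T(x,Z)$.

Sections 3, 4.1 and 4.2 use only (2) and the fact that $U$ is a Mackey function with values in a compact group $Q\supseteq\rho(H)$. So Theorem 2(a,b) holds for pairs $(s,U)$, with $P$ the orthonormal frame bundle of $G\times_\rho V$.

For $d\ge3$, the degree is now $1$ if this vector bundle is not orientable, $2$ if it is orientable but not spin, and $3$ if it is spin. On the sphere, mixing a vector field with one scalar channel therefore removes the logarithm.

## 7 Conclusion

On a homogeneous space of a compact connected Lie group, the twist can be removed exactly when some closed transitive subgroup has a stabilizer on which the field type is trivial. For faithful field types without such a subgroup, the best squared error of a plain correlation has order $r$, $r^2\log(1/r)$ or $r^2$. For circle-valued types on orientable spaces, optimizing the logarithmic coefficient is a least-area problem.

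Three cases are not settled here. The first is the exact order for non-faithful $\rho$ when $P$ is trivial but the twist cannot be removed. The second is whether the bound in Theorem 2(c) is always uniform in the section. The third is what can be gained by letting the section vary with $r$.
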